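# Biased Generalists Are the Worst Case in Ensemble Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Take $k$ conditionally independent binary classifiers of known accuracy and combine them optimally. Meyen et al. (2021) showed that the ensemble is worst when its members are generalists, which always report the same confidence. Their assumptions force every classifier to be equally accurate on both labels. We remove this restriction and determine the exact worst case for every ensemble size and every mean accuracy. The answer depends on the parity of $k$. For even $k$, identical generalists remain the worst ensemble. For odd $k\ge3$ the generalist bound fails, and the minimum is attained by biased generalists whose votes can cancel exactly. We then prove a bound that uses all individual accuracies and allows unequal label probabilities. It gives an additive rule for sizing mixed ensembles. It also gives the optimal constant, $0.6826\ldots$, in Kontorovich's tensorization inequality for the total variation distance, which was proved with constant $0.1798$.

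## 1 Introduction

A laboratory screens for a parasite by preparing three blood smears and passing each to its own classifier. Every classifier returns a diagnosis and a calibrated confidence, and every classifier is right 88% of the time. The laboratory needs the combined diagnosis to be right 95% of the time. **Which ensemble accuracy is guaranteed when we know how often the classifiers err, but not on which label they err? And what do the worst classifiers look like?**

The main theorem of Meyen et al. (2021, Theorem 3) seems to answer this. It places the ensemble accuracy between that of *generalists*, whose confidence is constant, and that of *specialists*, who are either certain or guessing. Three generalists reach 96.0%, so the laboratory appears to be safe.

That theorem, however, assumes that confidence is independent of the true label, which forces sensitivity to equal specificity. Seeing a parasite is usually stronger evidence than failing to see one. Once such classifiers are admitted, the laboratory's accuracy can drop to 94.4%.

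**Our contribution** is the exact guarantee without this symmetry (Section 4). The classifiers may differ in accuracy, bias and confidence distribution, and only their mean accuracy has to be known. In Section 5 we use the individual accuracies as well, and obtain sharp guarantees for ensembles that mix strong and weak members.

The problem is equivalent to bounding the total variation distance between two product measures, and the closest earlier work is phrased that way. In the symmetric case, generalists and specialists are the binary symmetric and erasure channels of coding theory (Richardson and Urbanke, 2008), and equalizing the accuracies of generalists can only lose information (Kontorovich, 2026, Appendix A). Without symmetry, Lin et al. (2018) reduced the case of *identically distributed* classifiers to a one-parameter minimization, which they evaluated numerically. Its limit for accuracies near $1/2$ is the problem of minimally concentrated binomials solved by Mattner (2003). We solve that minimization at every accuracy and show that non-identical classifiers cannot do worse.

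For non-identical classifiers, Kontorovich and Avital (2025) proved a Bhattacharyya-type bound, and Kontorovich (2025) proved a bound in terms of the Euclidean norm of the individual distances. We strengthen both. Kontorovich (2026), Smirnov (2026) and Avital et al. (2026) estimate the relevant distances up to constant factors from the full distributions. Those estimates do not identify worst cases or optimal constants.

## 2 Setting and notation

### 2.1 Individual classifiers and their rates

The label $Y\in\{-1,+1\}$ is uniform, except in Theorem 4. Classifier $i$ outputs a prediction $\hat Y_i$ and a confidence $C_i\in[1/2,1]$. The pair has law $P_i$ given $Y=+1$ and law $Q_i$ given $Y=-1$. As in Meyen et al. (2021), classifiers are calibrated: $\Pr(Y=\hat Y_i\mid \hat Y_i,C_i)=C_i$. We write
$$p_i=P_i(\hat Y_i=+1),\qquad q_i=Q_i(\hat Y_i=+1)$$
for the true and false positive **rates**. The **accuracy** and the **advantage** are
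$$a_i=\tfrac12(p_i+1-q_i),\qquad \delta_i=2a_i-1=p_i-q_i=\mathrm{TV}(P_i,Q_i).$$

Meyen et al. also assume that $C_i$ is independent of $Y$. With $w=\Pr(\hat Y_i=+1\mid C_i=c)$, this gives $wc+(1-w)(1-c)=1/2$, so $w=1/2$ whenever $c>1/2$. Hence $p_i=1-q_i$ if ties are broken by a fair coin. **We do not make this assumption.**

### 2.2 Ensembles

The $k$ outputs are mutually independent given $Y$. The optimal combination has accuracy
$$\mathrm{acc}_e=\tfrac12+\tfrac12\,\mathrm{TV}\Big(\bigotimes_i P_i,\ \bigotimes_i Q_i\Big).$$
Every pair of distributions defines a calibrated classifier through Bayes' rule, so our results apply to arbitrary product measures.

## 3 Voting with and without symmetry

### 3.1 Symmetric case: generalists

The optimal rule predicts the sign of $\sum_i \hat Y_i\log\frac{C_i}{1-C_i}$, which is the log-likelihood ratio of the outputs. A generalist has $C_i=a_i$ and $p_i=1-q_i=a_i$. For $k$ generalists of equal accuracy $a$, the rule is a majority vote with ties broken by a fair coin. We denote its accuracy by $\mathrm{MV}_k(a)$.

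It is classical that $\mathrm{MV}_{2m}(a)=\mathrm{MV}_{2m-1}(a)$. An even ensemble wastes one member because its votes can tie.

### 3.2 Asymmetric case: biased generalists

The same rule remains optimal without symmetry, but positive and negative votes may now carry different weights.

**Definition 1. (Biased generalist)** *Let $0\le q<p\le1$. The biased generalist with rates $(p,q)$ reports confidence $p/(p+q)$ with every positive prediction and confidence $(1-q)/(2-p-q)$ with every negative prediction.*

This classifier is calibrated, and it is an ordinary generalist when $p=1-q$. With unequal weights, an odd number of votes can tie too.

## 4 The worst ensemble depends on the parity of its size

The extreme classifier is tuned so that the most even split of the votes carries no information.

**Definition 2. (Deadlocking generalist)** *Let $k\ge2$, $m=\lfloor k/2\rfloor$ and $1/2<a<1$. The deadlocking generalist is the biased generalist whose rates are the unique solution $0<q<p<1$ of*
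$$p-q=2a-1,\qquad p^m(1-p)^{k-m}=q^m(1-q)^{k-m}.$$
*An ensemble of $k$ such classifiers has accuracy*
$$L_k(a)=\tfrac12\Pr\big(\mathrm{Bin}(k,p)>m\big)+\tfrac12\Pr\big(\mathrm{Bin}(k,q)\le m\big).$$

**Theorem 3. (Deadlocking generalists and specialists bound every ensemble)** *For any $k\ge2$ classifiers with mean accuracy $\bar a=\frac1k\sum_i a_i\in(1/2,1)$,*
$$L_k(\bar a)\ \le\ \mathrm{acc}_e\ \le\ 1-\tfrac12\prod_{i=1}^k(1-\delta_i).$$
*The lower bound is attained by $k$ deadlocking generalists and the upper bound by specialists. Moreover:*

1. *For even $k$, $L_k(\bar a)=\mathrm{MV}_k(\bar a)$.*
2. *For odd $k$, $L_k(\bar a)<\mathrm{MV}_k(\bar a)$. The ratio of the errors, $(1-L_k(\bar a))/(1-\mathrm{MV}_k(\bar a))$, tends to $2^{(k-1)/2}$ as $\bar a\to1$.*
3. *For every ensemble there is a quota $j$ such that the rule "predict $+1$ if at least $j$ members do" already has accuracy at least $L_k(\bar a)$.*

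The upper bound is the standard coupling inequality. The lower bound is the new part, and we prove it in Sections A–C of the Supplementary Material.

The idea is to let an adversary choose all $2k$ rates against the best quota. At the adversary's optimum, no transfer of rate between two classifiers can help. Transfers of this kind go back to Hoeffding (1956), who studied a single sum of independent trials. Here two coupled sums and a moving quota must be handled together. A sign property of their distributions shows that, apart from degenerate cases, the worst classifiers are identical. Among identical classifiers the minimum occurs at a tie, and we show that the most even tie is the worst.

For three classifiers and $\delta=2a-1$, the bound is
$$L_3(a)=\frac12+\frac\delta3\Big(1+\sqrt{1-\tfrac34\delta^2}\Big).\tag{1}$$

| Individual accuracy | Worst case $L_3$ | Generalists | Specialists |
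|---|---|---|---|
| 70% | 75.8% | 78.4% | 89.2% |
| 80% | 87.1% | 89.6% | 96.8% |
| 88% | 94.4% | 96.0% | 99.3% |

In the first row, the worst classifier has sensitivity 55.4% and specificity 84.6%. One positive vote then cancels exactly two negative votes.

Theorem 3 has two practical consequences. (1) An ensemble sized by the generalist bound can miss its target. (2) **For classifiers of equal accuracy, one additional member always repairs this.** Indeed, the smallest $k$ for which $\mathrm{MV}_k(a)$ reaches a target is odd, and $L_{k+1}(a)=\mathrm{MV}_k(a)$. With a fourth smear, the laboratory is guaranteed 96.0% whatever the biases are.

## 5 Further bounds from the individual accuracies

### 5.1 A product bound

The mean accuracy undervalues an ensemble with a few strong and many weak members. To treat members separately, we extend the error of majority voting to real ensemble sizes $r\ge2$:
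$$e_r(a)=\frac12\cdot\frac{\int_{2a-1}^1(1-u^2)^{r/2-1}\,du}{\int_0^1(1-u^2)^{r/2-1}\,du}.$$
For even $r$, the beta integral for binomial tails gives $e_r(a)=1-\mathrm{MV}_r(a)$.

**Theorem 4. (Majority errors bound the ensemble error)** *Let $\Pr(Y=+1)=\theta\in(0,1)$, and let $a_i=\frac12(p_i+1-q_i)\ge\frac12$ be the balanced accuracies. For all real $r_i\ge2$ with $\sum_i1/r_i=1$, the optimal combination satisfies*
$$1-\mathrm{acc}_e\ \le\ 2\sqrt{\theta(1-\theta)}\ \prod_{i=1}^k e_{r_i}(a_i)^{1/r_i}.$$

Equality holds for $\theta=1/2$, $r_i=k$ and an even number of identical generalists.

The proof is in Section D. It writes the error as a Fourier integral and separates the classifiers by Hölder's inequality, a scheme due to Haagerup (1981) and Ball (1986). The new step shows that, at fixed accuracy, the unbiased generalist maximizes each resulting factor.

Put $B=\prod_i\sqrt{1-\delta_i^2}$. Kontorovich and Avital (2025, Theorem 2) proved $1-\mathrm{acc}_e\le\sqrt{\theta(1-\theta)}\,B$. Section D shows that $2e_r(a)<(1-\delta^2)^{r/2}$ for $0<\delta=2a-1<1$. Thus every admissible choice of exponents in Theorem 4 sharpens their bound.

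From here on, the labels are again equally likely.

**Corollary 5. (Contributions add up)** *Suppose that $n_i\ge2$ and $e_{n_i}(a_i)\le\eta$ for each $i$. If $\sum_i1/n_i\ge1$, then $\mathrm{acc}_e\ge1-\eta$.*

For example, 95% is reached by 4 generalists of accuracy 87%, and also by 68 generalists of accuracy 60%. Since $3/4+17/68=1$, any three classifiers of accuracy 87% together with any seventeen of accuracy 60% reach 95%. For this ensemble, Theorem 3 guarantees about 90% and the bound of Kontorovich and Avital guarantees 89.2%.

### 5.2 A sharp bound that does not depend on the ensemble size

Let $s=(\sum_i\delta_i^2)^{1/2}$, let $\Phi$ be the standard normal distribution function, and put $c_*=2\Phi(1)-1=0.6826\ldots$

**Theorem 6. (Many weak generalists are the worst case)** *If $s\ge1$, then*
$$\mathrm{acc}_e\ge\Phi(s),$$
*and $\Phi(s)$ is the infimum over all ensembles with this value of $s$. For every $s\ge0$,*
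$$\mathrm{TV}\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big)\ \ge\ c_*\min\{1,s\},$$
*and $c_*$ is the largest constant for which this holds.*

Kontorovich (2025, Theorem 1) proved the second inequality with the constant $0.1798$. Our proof, in Section E, takes $r_i=s^2/\delta_i^2$ in Theorem 4. The same choice determines the order of the worst-case error for a prescribed list of accuracies.

**Proposition 7. (The worst-case error has order $B/s$)** *If $s\ge\sqrt2$, then*
$$1-\mathrm{acc}_e\le\frac{B}{\sqrt{2\pi}\,s}.$$
*If in addition all $a_i\le a^*<1$, then generalists with these accuracies have error at least $\kappa B/s$, where $\kappa>0$ depends only on $a^*$.*

The proof is also in Section E.

## 6 Discussion

Specialists remain the best ensemble members when the two labels are not equally easy to recognize. The worst members change: they are generalists whose bias lets the vote deadlock. For equal accuracies, this can multiply the error by a large factor, but it costs at most one additional classifier.

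Our worst cases are exact when the size and mean accuracy are prescribed, and when $s\ge1$ is prescribed. For a prescribed list of unequal accuracies, and for unequal label probabilities, we give bounds but do not determine the exact minimum. If the classifiers are known to be symmetric, the bound of Meyen et al. is exact for every list. Extending their mutual information bounds to asymmetric classifiers is a natural next step.

## References

- Avital, A., Kontorovich, A., Vershynin, R., and Zou, G. (2026). Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049.
- Ball, K. (1986). Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97.
- Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *IEEE MILCOM*.
- Haagerup, U. (1981). The best constants in the Khintchine inequality. *Studia Math.* 70.
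- Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27.
- Karlin, S., and Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.* 13.
- Kontorovich, A. (2025). On the tensorization of the variational distance. *Electron. Commun. Probab.* 30. arXiv:2409.10368.
- Kontorovich, A. (2026). TV homogenization inequalities. arXiv:2601.04079.
- Kontorovich, A., and Avital, A. (2025). Sharp bounds on aggregate expert error. *ALT*. arXiv:2407.16642.
- Lin, Z., Khetan, A., Fanti, G., and Oh, S. (2018). PacGAN: The power of two samples in generative adversarial networks. *NeurIPS*. arXiv:1712.04086.
- Mattner, L. (2003). Mean absolute deviations of sample means and minimally concentrated binomials. *Ann. Probab.* 31.
- Meyen, S., Göppert, F., Alber, H., von Luxburg, U., and Franz, V. H. (2021). Specialists outperform generalists in ensemble classification. arXiv:2107.04381.
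- Richardson, T., and Urbanke, R. (2008). *Modern Coding Theory*. Cambridge University Press.
- Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Math.* 82.
- Smirnov, G. (2026). TV between Bernoulli products, up to constants. arXiv:2609.19222.

---

# Supplementary Material

## A Vote counts

For $t\in[0,1]^n$, let $S_t$ be a sum of independent Bernoulli variables with parameters $t_i$. We write $t_{-i}$ and $t_{-il}$ for $t$ with the indicated coordinates deleted. For rate vectors $p,q\in[0,1]^k$, put
$$D_j=\Pr(S_p\ge j)-\Pr(S_q\ge j),\qquad V(p,q)=\max_{1\le j\le k}D_j.$$
The rule with quota $j$ has accuracy $(1+D_j)/2$. Hence $\mathrm{acc}_e\ge(1+V)/2$. Equality holds for identical biased generalists, because their likelihood ratio is an increasing function of the vote count.

The reflection $(p,q)\mapsto(1-q,1-p)$ exchanges $D_j$ and $D_{k+1-j}$, so it preserves $V$. Conditioning on one summand gives
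$$\frac{\partial}{\partial t_i}\Pr(S_t\ge j)=\Pr(S_{t_{-i}}=j-1).\tag{S1}$$

We use the following standard consequence of Newton's inequalities.

**(N)** If a nonzero polynomial $\sum_n c_nz^n$ has nonnegative coefficients and only real roots, then the indices with $c_n>0$ form an interval, and $c_n^2>c_{n-1}c_{n+1}$ on that interval.

In particular, (N) applies to the distribution of $S_t$.

**Lemma S1. (At most two quotas are optimal)** *If $p,q\in(0,1)^k$, $q\le p$ coordinatewise and $q\ne p$, then $D_j$ is maximal at one index or at two adjacent indices.*

*Proof.* Suppose first that $p$ and $q$ differ only in coordinate $i$, and let $R$ be the distribution of $S_{p_{-i}}$. Then
$$\frac{\Pr(S_p=n)}{\Pr(S_q=n)}=\frac{(1-p_i)R(n)+p_iR(n-1)}{(1-q_i)R(n)+q_iR(n-1)}.$$
This is strictly increasing in $R(n-1)/R(n)\in[0,\infty]$, which by (N) is strictly increasing in $n\in\{0,\dots,k\}$. In general the ratio is a product of such ratios, so it is again strictly increasing.

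Therefore $D_{j+1}-D_j=\Pr(S_q=j)-\Pr(S_p=j)$ vanishes at most once and can change sign only from positive to negative. ∎

**Lemma S2. (Multipliers)** *Let $z^*$ minimize $\max_jF_j$ over a compact convex set $\Omega$, where the $F_j$ are finitely many polynomials. There is a probability vector $\lambda$, supported on the indices that attain the maximum at $z^*$, such that $\sum_j\lambda_j\nabla F_j(z^*)\cdot(z-z^*)\ge0$ for all $z\in\Omega$.*

*Proof.* For each $z\in\Omega$, some maximizing index has $\nabla F_j(z^*)\cdot(z-z^*)\ge0$. Otherwise a small step towards $z$ would lower the maximum. The minimax theorem gives one $\lambda$ that works for all $z$. ∎

Now let $k\ge3$, and let $\psi$ be a probability mass function on $\mathbb Z$ supported on one point or two adjacent points of $\{0,\dots,k-1\}$. Define the symmetric functions
$$G(t)=\mathbb E\,\psi(S_t)\quad\text{on }(0,1)^{k-1},\qquad H(t)=\mathbb E\big[\psi(S_t+1)-\psi(S_t)\big]\quad\text{on }(0,1)^{k-2}.$$
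They are related by
$$G(x,t)-G(y,t)=(x-y)H(t).\tag{S2}$$

**Lemma S3. (Sign property)** *If $t'\le t$ coordinatewise, $t'\neq t$ and $H(t)\ge0$, then $H(t')>0$.*

*Proof.* It suffices to lower one coordinate, so let $t=(x,w)$ and $t'=(y,w)$ with $y<x$. Put $\mu_n=\mathbb E\,\psi(S_w+n)$. Then
$$\sum_n\mu_nz^n=\Big(\sum_n\psi(n)z^n\Big)\prod_i(1-w_i+w_i/z),$$
so $\mu$ satisfies (N) after a shift of indices. Since $S_w$ has support $\{0,\dots,k-3\}$, at least one of $\mu_0,\mu_1,\mu_2$ is positive. Also,
$$H(x,w)=(1-x)(\mu_1-\mu_0)+x(\mu_2-\mu_1).$$

Suppose that $H(y,w)\le0\le H(x,w)$. This affine function is then nondecreasing, nonpositive at $0$ and nonnegative at $1$. So $\mu_1\le\mu_0$ and $\mu_1\le\mu_2$, and (N) forces $\mu_1=0$.

The two assumed inequalities now read $y\mu_2\le(1-y)\mu_0$ and $(1-x)\mu_0\le x\mu_2$. Hence $\mu_0$ and $\mu_2$ are both positive, which contradicts the interval property in (N). ∎

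## B Identical classifiers

In this section $p$ and $q$ are scalars, the rates common to all $k\ge2$ classifiers. For $0<q<p<1$ put
$$\alpha=\tfrac12\log\frac pq,\qquad\beta=\tfrac12\log\frac{1-q}{1-p},\qquad x=\frac{\beta}{\alpha+\beta}.$$
The log-likelihood ratio of $n$ positive votes is $2(\alpha+\beta)(n-kx)$.

Fix $p-q=\delta\in(0,1)$. As $q$ runs through $(0,1-\delta)$, $\alpha$ decreases from infinity and $\beta$ increases to infinity. So $x$ increases strictly from $0$ to $1$. Definition 2 asks for $x=m/k$, which proves existence and uniqueness there.

At $x=j/k$ with $1\le j\le k-1$, the quotas $j$ and $j+1$ are both optimal. Denote the common value $D_j=D_{j+1}$ by $T_j(\delta)$, and put $T=T_m$. Thus $L_k(a)=\frac12(1+T(2a-1))$.

**Lemma S4. (The most even tie is the worst)** *For identical rates with $p-q=\delta$ and $0\le q\le1-\delta$, we have $V\ge T(\delta)$.*

*Proof.* **(1) The minimum occurs at a tie.** Where $j-1\le kx\le j$, we have $V=D_j$. By (S1),
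$$D_j=\int_q^{q+\delta}g_j(t)\,dt,\qquad g_j(t)=k\binom{k-1}{j-1}t^{j-1}(1-t)^{k-j}.$$
Comparing $g_j(p)$ with $g_j(q)$ gives
$$\operatorname{sign}\frac{dD_j}{dq}=\operatorname{sign}\big(j-1-(k-1)x\big).\tag{S3}$$
So $D_1$ decreases, $D_k$ increases, and every other $D_j$ first increases and then decreases. It follows that $\min_qV=\min_{1\le j\le k-1}T_j(\delta)$. Reflection gives $T_j=T_{k-j}$. It remains to prove $T_j\ge T_{j+1}$ for $1\le j<m$.

**(2) A formula for $T_j$.** Let $b_j(t)=\binom kjt^j(1-t)^{k-j}$. The condition $x=j/k$ says that $b_j(q)=b_j(p)$. Thus $[q,p]$ is a superlevel set of $b_j$ and contains the mode $j/k$ in its interior. For $0<d<1$, let $h_j(d)$ be the value of $b_j$ at the endpoints of its superlevel set of length $d$. Then
$$\int_q^pb_j=\int_0^\delta h_j,\qquad\int_0^1h_j=\int_0^1b_j=\frac1{k+1}.$$
An antiderivative of $(k+1)b_j(t)$ is
$$\Pr(\mathrm{Bin}(k+1,t)\ge j+1)=\Pr(\mathrm{Bin}(k,t)\ge j+1)+t\,b_j(t).$$
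Evaluating it between $q$ and $p$ yields
$$T_j(\delta)=(k+1)\int_0^\delta h_j-\delta\,h_j(\delta).\tag{S4}$$

**(3) The logarithmic derivative of $h_j$.** Keep $x=j/k$ fixed and let $d=p-q$ vary. Put $K=-\frac1k\log h_j(d)$. Then $\frac{dK}{dp}=\frac{p-x}{p(1-p)}$ and $\frac{dK}{dq}=\frac{q-x}{q(1-q)}$. So the derivative of $p-q$ with respect to $K$ is
$$\frac{p(1-p)}{p-x}+\frac{q(1-q)}{x-q}=d\Big(\frac1\rho-1\Big),\qquad\text{where }\rho=\frac{(p-x)(x-q)}{x(1-x)}.$$
In particular $0<\rho<1$, and
$$(\log h_j)'(d)=-\frac kd\cdot\frac{\rho}{1-\rho}.\tag{S5}$$

**(4) For fixed $d$, $\rho$ is nonincreasing in $x\in(0,1/2]$.** Put
$$u=\frac{p+q}{d}=\coth\alpha,\qquad v=\frac{2-p-q}{d}=\coth\beta.$$
Then $u+v=2/d$, and
$$\frac{p+q}2-x=\frac{d\,(\alpha u-\beta v)}{2(\alpha+\beta)},\qquad x(1-x)=\frac{\alpha\beta}{(\alpha+\beta)^2}.$$
Since $(p-x)(x-q)=\frac{d^2}4-(\frac{p+q}2-x)^2$, we get
$$\rho=\frac{d^2}4\Big[2+2uv-\frac\alpha\beta(u^2-1)-\frac\beta\alpha(v^2-1)\Big].$$
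Substituting $2+2uv=4/d^2-(u^2-1)-(v^2-1)$ gives the factorization
$$1-\rho=\frac{d^2}{4}\Big(\frac1\alpha+\frac1\beta\Big)\Big(\alpha(u^2-1)+\beta(v^2-1)\Big).$$

As functions of $u>1$, the positive quantities $1/\alpha$ and $\alpha(u^2-1)$ have derivatives $(\sinh\alpha/\alpha)^2$ and $2\alpha\coth\alpha-1$. Both derivatives increase with $\alpha$ and hence decrease with $u$. So each of the last two factors has the form $F(u)+F(2/d-u)$ with $F$ positive and concave. Such an expression is nondecreasing for $u\le1/d$. As $x$ increases to $1/2$, $u$ increases to $1/d$, which proves the claim.

**(5) Conclusion.** Let $1\le j<m$. By (S5) and step (4), $h_j/h_{j+1}$ is nonincreasing. Put $\Delta=h_j-h_{j+1}$. Then $\int_0^1\Delta=0$, and (S4) gives
$$T_j(\delta)-T_{j+1}(\delta)=(k+1)\int_0^\delta\Delta-\delta\,\Delta(\delta).$$

If $\Delta(\delta)\le0$, then $\Delta\le0$ on $[\delta,1)$, so $\int_0^\delta\Delta\ge0$.

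If $\Delta(\delta)>0$, then on $(0,\delta]$ the function $\Delta=h_{j+1}\cdot(h_j/h_{j+1}-1)$ is a product of positive nonincreasing functions, so $\int_0^\delta\Delta\ge\delta\Delta(\delta)$.

In both cases $T_j(\delta)\ge T_{j+1}(\delta)$. ∎

The next lemma will handle ensembles in which at most two members are better than chance.

**Lemma S5. (Largest point mass)** *For $k\ge3$, $t\in[0,1]^{k-1}$ and $0<\delta<1$,*
$$T(\delta)\le k\delta\max_n\Pr(S_t=n).$$

*Proof.* Put $x=m/k$. We show that $T(\delta)\le k\delta\,b_m(x)$ and that $b_m(x)\le\max_n\Pr(S_t=n)$.

At the deadlocking rates, $T(\delta)=xD_m+(1-x)D_{m+1}=\int_q^p\gamma$, where
$$\gamma(y)=x\,g_m(y)+(1-x)\,g_{m+1}(y)=k\,b_m(y)\Big(\frac{x^2}y+\frac{(1-x)^2}{1-y}\Big).$$
The function $\gamma$ is $y^{m-1}(1-y)^{k-m-1}$ times a positive affine function, so it is log-concave. Both $b_m$ and the bracket are stationary at $y=x$. Hence $\gamma\le\gamma(x)=k\,b_m(x)$, which gives the first inequality.

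For the second, by continuity it suffices to consider a minimizer $t$ of $\max_n\Pr(S_t=n)$ over $[\varepsilon,1-\varepsilon]^{k-1}$, for each small $\varepsilon>0$. By (N), the maximum is attained at one index or two adjacent indices. Let $\psi$ be the multiplier from Lemma S2. By (S2), $\partial G/\partial t_i=H(t_{-i})$.

If $t_i>t_l$, we may lower $t_i$ and we may raise $t_l$, so $H(t_{-i})\le0\le H(t_{-l})$. But $t_{-i}$ arises from $t_{-l}$ by replacing $t_i$ with the smaller $t_l$, which contradicts Lemma S3. Hence all coordinates of $t$ equal some $y\in(0,1)$.

Apply Lemma S4 to the identical rates $(y+d,y)$, divide by $d$ and let $d\to0$. By (S1) and (S4),
$$k\max_n\Pr(S_t=n)\ \ge\ \lim_{d\to0}\frac{T(d)}d=k\,b_m(x).\qquad∎$$

## C Ensemble accuracy bounds for a given mean accuracy

The lower bound and statement 3 of Theorem 3 follow from the next proposition, applied with $\delta=2\bar a-1$.

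**Proposition S6. (Unequal classifiers are never worse)** *Let $k\ge2$ and $0<\delta<1$. If $0\le q_i\le p_i\le1$ and $\sum_i(p_i-q_i)=k\delta$, then $V(p,q)\ge T(\delta)$.*

*Proof.* For $k=2$ we have $D_1+D_2=2\delta$, so $V\ge\delta=T(\delta)$. Let $k\ge3$. For $0<\varepsilon<(1-\delta)/2$, define the compact convex set
$$\Omega_\varepsilon=\Big\{(p,q):\ \varepsilon\le q_i\le p_i\le1-\varepsilon,\ \ \sum_i(p_i-q_i)=k\delta\Big\}.$$
These sets increase as $\varepsilon\downarrow0$. Their union is dense in the set of admissible rates, as one sees by mixing with the point $p_i=1-q_i=(1+\delta)/2$. It therefore suffices to show that a minimizer $(p,q)$ of $V$ over $\Omega_\varepsilon$ has $V\ge T(\delta)-k\varepsilon$.

Call an index $i$ *informative* if $q_i<p_i$.

**Case 1: at most two indices are informative.** We may assume that $p_i=q_i$ for $i\ge3$. Then
$$\sum_{j=1}^kD_jz^{j-1}=\frac{\mathbb Ez^{S_p}-\mathbb Ez^{S_q}}{z-1}=k\delta\,\big(1+t_0(z-1)\big)\prod_{i\ge3}\big(1+p_i(z-1)\big),$$
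where
$$t_0=\frac{p_1p_2-q_1q_2}{k\delta}=\frac{\delta_1p_2+\delta_2q_1}{\delta_1+\delta_2}\in[0,1].$$
Thus $V=k\delta\max_n\Pr(S_t=n)$ for $t=(t_0,p_3,\dots,p_k)$. Lemma S5 gives $V\ge T(\delta)$.

**Case 2: at least three indices are informative.** Take $\lambda$ from Lemma S2 and set $\psi(j-1)=\lambda_j$. By Lemma S1, $\psi$ has the form required in Lemma S3. By (S1), the function $\sum_j\lambda_jD_j$ has partial derivatives $G(p_{-i})$ in $p_i$ and $-G(q_{-i})$ in $q_i$. Its derivative in every feasible direction is nonnegative. Together with (S2), this gives three conditions.

- **(a)** If $i$ is informative and $p_l<p_i$, then $H(p_{-il})\ge0$. The direction lowers $p_i$ and raises $p_l$.
- **(b)** If $i$ is informative and $q_l>q_i$, then $H(q_{-il})\le0$. The direction raises $q_i$ and lowers $q_l$.
- **(c)** If $q_j>\varepsilon$, then $G(p_{-j})\le G(q_{-j})$. The direction lowers $p_j$ and $q_j$ together.

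*Step 1: $q_i<p_l$ for all informative $i,l$.*

Suppose that $p_i\ne p_l$ and $q_i\ne q_l$. Then (a) and (b) give $H(p_{-il})\ge0\ge H(q_{-il})$. We have $q_{-il}\le p_{-il}$, and these vectors differ because there is a third informative index. This contradicts Lemma S3. So $p_i=p_l$ or $q_i=q_l$, and either equality implies $q_i<p_l$.

*Step 2: let $j\ne h$. If $H(p_{-jh})\ge0$ and $q_h<p_n$ for all informative $n$, then $q_j=\varepsilon$.*

Put $n_0=h$, and let $n_1,\dots,n_w$ be the informative indices outside $\{j,h\}$. Here $w\ge1$. Turn $p_{-j}$ into $q_{-j}$ by lowering the coordinates $n_0,n_1,\dots,n_w$ in this order. By (S2), the first move changes $G$ by $-\delta_hH(p_{-jh})\le0$.

When coordinate $n_v$ is lowered, for $v\ge1$, the other $k-2$ coordinates are, up to order, those of $p_{-jh}$ with
$$p_{n_1},\dots,p_{n_v}\quad\text{replaced by}\quad q_{n_0},\dots,q_{n_{v-1}}.$$
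Every replacement is strictly smaller, by the hypothesis and Step 1. Lemma S3 shows that $H$ is positive at this vector, so the move strictly decreases $G$. Hence $G(q_{-j})<G(p_{-j})$, and (c) forces $q_j=\varepsilon$.

*Step 3: conclusion.*

If all pairs $(p_i,q_i)$ coincide, Lemma S4 applies. Otherwise there are an informative $i$ and an index $l$ with $p_l<p_i$ or $q_l>q_i$. Indeed, this holds for any informative $i$ and uninformative $l$, and it holds in some order for any two different informative pairs.

Reflection maps minimizers to minimizers and exchanges the two alternatives. So we may assume that $p_l<p_i$, and we choose $l$ with $p_l$ minimal.

By (a), $H(p_{-il})\ge0$. For $j\notin\{i,l\}$, the vector $p_{-ij}$ arises from $p_{-il}$ by replacing $p_j$ with $p_l\le p_j$. So $H(p_{-ij})\ge0$ for all $j\ne i$, by Lemma S3. Steps 1 and 2 with $h=i$ now give $q_j=\varepsilon$ for all $j\neq i$.

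In particular, $q_l=\varepsilon<p_n$ for every informative $n$. Step 2 with $j=i$ and $h=l$ then gives $q_i=\varepsilon$ as well. By the inequality of arithmetic and geometric means,
$$V\ge D_1\ge1-\prod_n(1-p_n)-k\varepsilon\ \ge\ 1-(1-\delta)^k-k\varepsilon.$$
Finally, $1-(1-\delta)^k$ is the value of $V$ at the identical rates $(\delta,0)$. It is at least $T(\delta)$ by Lemma S4. ∎

*Proof of the remaining parts of Theorem 3.* Deadlocking generalists attain the lower bound by Section B. For the upper bound, use densities with respect to common dominating measures:
$$2(1-\mathrm{acc}_e)=\int\min\Big\{\prod_iP_i,\prod_iQ_i\Big\}\ge\prod_i\int\min\{P_i,Q_i\}=\prod_i(1-\delta_i).$$
A specialist reveals the label with probability $\delta_i$ and otherwise guesses, so specialists give equality.

For even $k$, Definition 2 is solved by $p=a$ and $q=1-a$. This proves statement 1.

For $k=2m+1$, ordinary generalists have $x=1/2$, and deadlocking generalists have $x=m/k<1/2$. Both have $V=D_{m+1}$, which by (S3) is strictly increasing in $q$ while $x<1/2$. Hence $L_k<\mathrm{MV}_k$.

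Now let $\eta=1-a\to0$. The deadlocking rates satisfy $(1-p)+q=2\eta$ and $q^m\sim(1-p)^{m+1}$. So $q=o(\eta)$ and $1-p\sim2\eta$. Therefore
$$1-L_k(a)\sim\tfrac12\binom km(2\eta)^{m+1},\qquad1-\mathrm{MV}_k(a)\sim\binom km\eta^{m+1},$$
which completes statement 2. ∎

To obtain (1), let $k=3$ and $\mu=(p+q)/2<1/2$. The tie condition becomes $3\mu^2-4\mu+1+\delta^2/4=0$, so $\mu=\frac13\big(2-\sqrt{1-3\delta^2/4}\big)$. Then $D_2=6\delta(\mu-\mu^2-\delta^2/12)=2\delta(1-\mu)$.

## D Ensemble accuracy bounds for given individual accuracies

Let $Z$ be standard normal, and let $\chi_r^2$ be an independent chi-square variable with $r$ degrees of freedom. Put
$$U_r=\frac{|Z|}{\sqrt{Z^2+\chi^2_r}}.$$
Then $U_r^2$ has the $\mathrm{Beta}(\frac12,\frac r2)$ distribution. So $U_r$ has density $c_r(1-u^2)^{r/2-1}$ on $(0,1)$, and
$$2e_r(a)=\Pr(U_r>2a-1),\qquad c_r=\frac{2\,\Gamma(\frac{r+1}2)}{\sqrt\pi\,\Gamma(\frac r2)}\le\sqrt{\frac{2r}\pi}.\tag{S6}$$
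The inequality follows from the log-convexity of $\Gamma$. The representation of $U_r$ also shows that $e_r(a)$ is nonincreasing in $r$, and that $\sqrt r\,U_r\to|Z|$ in distribution as $r\to\infty$.

Let $\tau$ be a Cauchy variable with scale $1/2$, so that $\mathbb Ee^{\mathrm i\tau y}=e^{-|y|/2}$. For $u,v>0$ this gives
$$\min\{u,v\}=\sqrt{uv}\,e^{-|\log(u/v)|/2}=\mathbb E\big[u^{1/2+\mathrm i\tau}v^{1/2-\mathrm i\tau}\big].\tag{S7}$$
For rates $0<q<p<1$, define the random variable
$$M_{p,q}=p^{1/2+\mathrm i\tau}q^{1/2-\mathrm i\tau}+(1-p)^{1/2+\mathrm i\tau}(1-q)^{1/2-\mathrm i\tau}.$$

**Lemma S7. (Unbiased generalists have the largest moments)** *If $p-q=\delta=2a-1$ and $r\ge2$, then $\mathbb E|M_{p,q}|^r\le2e_r(a)$. Equality holds for $p=1-q$.*

*Proof.* **(1) The distribution of $|M_{p,q}|^2$.** Put $A_+=p(1-q)$, $A_-=q(1-p)$ and $\ell=\log(A_+/A_-)$. Note that $A_+-A_-=\delta$. Expanding the square gives
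$$X:=1-|M_{p,q}|^2=A_++A_--2\sqrt{A_+A_-}\,\cos(\ell\tau).$$
The angle $\ell\tau$ modulo $2\pi$ has Fourier coefficients $(A_-/A_+)^{|n|/2}$. Its density is therefore the Poisson kernel
$$\varphi\ \mapsto\ \frac1{2\pi}\cdot\frac{\delta}{A_++A_--2\sqrt{A_+A_-}\,\cos\varphi}.$$
The denominator is the value of $X$ at the angle $\varphi$. It follows that $\mathbb EX=\delta$, whatever the bias, and that $X$ has density
$$f(x)=\frac{\delta}{\pi x\sqrt{(x_+-x)(x-x_-)}}\quad\text{on }(x_-,x_+),\qquad x_\pm=\big(\sqrt{A_+}\pm\sqrt{A_-}\big)^2.$$
The Cauchy–Schwarz inequality gives $x_+\le1$. Since $x_+x_-=\delta^2$, we have $(x_-,x_+)\subseteq(\delta^2,1)$. For $p=1-q$ the two intervals coincide. Denote the variable and its density in that case by $X_0$ and $f_0$.

**(2) Comparison.** We use the cut criterion of Karlin and Novikoff (1963). The formula for the density shows that $f\ge f_0$ on $(x_-,x_+)$, while $f=0\le f_0$ elsewhere.

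Let $\phi(x)=(1-x)^{r/2}$, which is convex on $[0,1]$, and let $\Lambda$ be the affine function that agrees with $\phi$ at $x_-$ and $x_+$. Then $\phi-\Lambda$ is nonpositive on $(x_-,x_+)$ and nonnegative elsewhere. Since $f$ and $f_0$ have the same mass and the same mean,
$$\mathbb E\phi(X)-\mathbb E\phi(X_0)=\int(\phi-\Lambda)(f-f_0)\le0.$$

**(3) The unbiased case.** A change of variables shows that $1/X_0$ has the arcsine density on $(1,\delta^{-2})$. So $1/X_0$ is distributed as $1+\sin^2\varphi/\zeta$, where $\varphi$ is a uniform angle and $\zeta=\delta^2/(1-\delta^2)$.

As in Craig (1991), write $Z=R\sin\varphi$, where $R$ is independent of $\varphi$ and $\Pr(R^2>y)=e^{-y/2}$. Since $\mathbb Ee^{-y\chi_r^2/2}=(1+y)^{-r/2}$,
$$\mathbb E(1-X_0)^{r/2}=\mathbb E\Big(1+\frac{\zeta}{\sin^2\varphi}\Big)^{-r/2}=\Pr(Z^2>\zeta\chi_r^2)=\Pr(U_r>\delta).$$
By (S6), this equals $2e_r(a)$. ∎

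Because $X_0>\delta^2$ almost surely, step (3) also gives $2e_r(a)<(1-\delta^2)^{r/2}$, as claimed in Section 5.1.

*Proof of Theorem 4.* Discarding the confidences cannot decrease the optimal error. Let $P$ and $Q$ be the two conditional laws of the vector of predictions. It suffices to bound
$$\sum_{y\in\{\pm1\}^k}\min\{\theta P(y),(1-\theta)Q(y)\}.$$
This sum and the claimed bound are continuous in the rates, so we may assume $0<q_i<p_i<1$. By (S7) and the product form of $P$ and $Q$, the sum equals
$$\mathbb E\Big[\theta^{1/2+\mathrm i\tau}(1-\theta)^{1/2-\mathrm i\tau}\prod_iM_{p_i,q_i}\Big].$$
By Hölder's inequality, this is at most $\sqrt{\theta(1-\theta)}\prod_i(\mathbb E|M_{p_i,q_i}|^{r_i})^{1/r_i}$. Lemma S7 and $\sum_i1/r_i=1$ complete the proof. ∎

*Proof of Corollary 5.* Take $r_i=n_i\sum_l1/n_l\ge n_i$. Then $\sum_i1/r_i=1$ and $e_{r_i}(a_i)\le\eta$, so Theorem 4 applies. ∎

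## E Bounds in terms of the Euclidean norm

Define $\Psi(s)=c_*s$ for $0\le s\le1$ and $\Psi(s)=2\Phi(s)-1$ for $s\ge1$. Since $\Phi$ is increasing and concave on $[0,\infty)$,
$$c_*\min\{1,s\}\le\Psi(s)\le c_*s.$$

**Lemma S8. (Comparison with the normal distribution)** *For $r\ge2$ and $s\ge0$, $\Pr(\sqrt r\,U_r\le s)\ge\Psi(s)$.*

*Proof.* Let $F_r$ be the distribution function of $U_r$.

**(1) The case $s=1$.** We have
$$\frac{d}{du}\big[u(1-u^2)^{r/2}\big]=(r+1)(1-u^2)^{r/2}-r(1-u^2)^{r/2-1}.$$
Integration gives $(r+1)/c_{r+2}=r/c_r$, and then
$$F_{r+2}(u)-F_r(u)=\frac{c_{r+2}}{r+1}\,u(1-u^2)^{r/2}.$$
Put $w(y)=y^{-1/2}(1-1/y)^{r/2}$. Substituting $u=y^{-1/2}$ in the integral for $F_{r+2}$, we obtain
$$F_r\big(r^{-1/2}\big)-F_{r+2}\big((r+2)^{-1/2}\big)=c_{r+2}\Big[\frac12\int_r^{r+2}\frac{w(y)}y\,dy-\frac{w(r)}{r+1}\Big].$$

Now $(\log w)'(y)=\frac{r+1-y}{2y(y-1)}$. The numerator is antisymmetric about $r+1$ and the denominator is increasing, so $w\ge w(r)$ on $[r,r+2]$. Jensen's inequality gives $\frac12\int_r^{r+2}dy/y\ge1/(r+1)$. Hence the bracket is nonnegative.

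Thus $\Pr(\sqrt r\,U_r\le1)$ does not increase along $r,r+2,r+4,\dots$ Its limit is $\Pr(|Z|\le1)=c_*$, which proves this case.

**(2) The case $s<1$.** The density of $U_r$ is nonincreasing, so $F_r$ is concave on $[0,\infty)$. Hence $F_r(s/\sqrt r)\ge sF_r(1/\sqrt r)\ge c_*s$.

**(3) The case $s>1$.** Put $\Delta(s)=\Pr(\sqrt r\,U_r\le s)-\Pr(|Z|\le s)$. The ratio of the density of $\sqrt r\,U_r$ to that of $|Z|$ has logarithmic derivative $s(2-s^2)/(r-s^2)$ on $(0,\sqrt r)$, and it vanishes beyond $\sqrt r$. So this ratio first increases strictly and then decreases.

Consequently $\Delta$ is first strictly decreasing, then increasing, then decreasing, where a phase may be empty. Since $\Delta(0)=0\le\Delta(1)$, the first phase ends before $s=1$. On $[1,\infty)$ we therefore have $\Delta\ge\min\{\Delta(1),\Delta(\infty)\}=0$. ∎

*Proof of Theorem 6.* Both inequalities follow from $2\,\mathrm{acc}_e-1\ge\Psi(s)$. To prove this, assume $s>0$ and discard all classifiers with $\delta_i=0$.

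If some $\delta_i>s/\sqrt2$, that classifier alone suffices, because $1/\sqrt2>c_*$.

Otherwise the exponents $r_i=s^2/\delta_i^2$ are admissible in Theorem 4. By (S6) and Lemma S8,
$$2e_{r_i}(a_i)=\Pr(\sqrt{r_i}\,U_{r_i}>s)\le1-\Psi(s).$$
Theorem 4 then gives $2(1-\mathrm{acc}_e)\le1-\Psi(s)$.

For sharpness, take an even number $k>s^2$ of generalists with $\delta_i=s/\sqrt k$. They have $2\,\mathrm{acc}_e-1=\Pr(\sqrt k\,U_k\le s)$, which tends to $2\Phi(s)-1$ as $k\to\infty$. The choice $s=1$ shows that $c_*$ is optimal. ∎

*Proof of Proposition 7.* Discard all classifiers with $\delta_i=0$. Since $s^2\ge2$, the exponents $r_i=s^2/\delta_i^2$ are admissible. By (S6),
$$2e_{r_i}(a_i)\le\frac{c_{r_i}}{\delta_i}\int_{\delta_i}^1u(1-u^2)^{r_i/2-1}du=\frac{c_{r_i}(1-\delta_i^2)^{r_i/2}}{r_i\delta_i}\le\sqrt{\frac2\pi}\,\frac{(1-\delta_i^2)^{r_i/2}}{s}.$$
Theorem 4 gives the upper bound.

For generalists, the first equality in (S7) shows that the error is $\frac B2\,\mathbb Ee^{-|S|/2}$. Here $S=\sum_iW_i\xi_i$, the $\xi_i$ are independent uniform signs, and $W_i=\log\frac{a_i}{1-a_i}=2\operatorname{artanh}\delta_i$. Put
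$$\delta^*=2a^*-1,\qquad\omega=2\operatorname{artanh}\delta^*,\qquad\sigma^2=\sum_iW_i^2.$$
Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $W_i\le\omega\delta_i/\delta^*\le\omega$, and hence $\omega/\sigma\ge\delta^*/s$.

If $\sigma<3\omega$, Jensen's inequality gives $\mathbb Ee^{-|S|/2}\ge e^{-3\omega/2}$.

If $\sigma\ge3\omega$, we use the Berry–Esseen theorem with the constant of Shevtsova (2010). It states that the distribution function of $S/\sigma$ differs from $\Phi$ by at most $0.56\sum_iW_i^3/\sigma^3$, which is at most $0.56\,\omega/\sigma$. Since $2\Phi(y)-1\ge c_*y$ on $[0,1]$,
$$\Pr(|S|\le3\omega)\ge(3c_*-1.12)\,\frac\omega\sigma\ge\frac{0.9\,\delta^*}s.$$

In both cases the error is at least $\kappa B/s$, with $\kappa=0.45\,\delta^*e^{-3\omega/2}$. ∎
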